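# A ONE-DIMENSIONAL PROOF OF THE REGRET BOUND FOR PARTIALLY LINEAR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a partially linear contextual bandit, the mean reward is a linear function of some features plus an RKHS function of the others. The main theorem of Anonymous (2027) bounds the regret of the algorithm `PartLinUCB` by $\widetilde O\big(\sqrt{T\max\{p,d_{\rm eff}\}(p+d_{\rm eff})}\big)$, using residualized noise and a compensated self-normalized inequality. We give a short, self-contained proof with the same assumptions, constants and uniformity in time. Its core is a Cauchy–Schwarz bound on the growth of the least-squares minimum, followed by one Gaussian integral on the real line. It uses no vector-valued concentration inequality, multivariate mixture or limiting argument. One correction to the statement is unavoidable. With the exploration bonus exactly as printed, the regret can be linear, and we give a two-action example. We therefore prove the theorem for the bonus whose widths telescope, as the original discussion says they should. We also give a brief proof of the accompanying lower bound.

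## 1 INTRODUCTION

Anonymous (2027), which we call *the source*, studies bandits with mean reward $\langle x,\theta_*\rangle+f_*(z)$. Its algorithm fits both components by penalized least squares and acts optimistically. Its analysis eliminates the nonparametric component. The resulting weights on the noise are not predictable, so the features and the noise are replaced by residuals, and the bias of the residual noise is then compensated.

Existing tools offer a shorter route. The model is a linear bandit in a product Hilbert space, so a confidence bound for kernel ridge regression applies. That route moves the main difficulty into the cited bound, whose standard proofs integrate over a Gaussian in many or infinitely many dimensions. We therefore ask:

*can the whole guarantee, with its exact constants, be proved by a probabilistic argument about real numbers only?*

It can. We follow the amount by which the least-squares criterion at the true parameter exceeds its minimum. This number equals the squared estimation error, and its increase in one round is bounded by an explicit function of three scalars.

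**Contributions.**

- **A scalar proof.** We prove the confidence sets and the regret bound (Theorems 2 and 3, numbered as in the source). Appendices A–C contain the entire argument. The only probabilistic inequality imported is Ville's maximal inequality.
- **A necessary correction.** The printed bonus contains an operator $W_t$ where the argument needs the kernel design operator $D_t$. With $W_t$ the theorem is false, even for the RBF kernel (Proposition 1).
- **Regret lower bound.** For completeness, we derive the lower bound (Theorem 4) by treating the two components separately. This part uses standard methods and is independent of the rest.

## 2 RELATED WORKS

**Confidence Sets for Ridge Regression.** The log-determinant radius comes from the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). The table lists the routes known to us that reach the radius required here.

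| Proof | Gaussian integral over | Further steps |
|---|---|---|
| Abbasi-Yadkori (2012) | a Hilbert space | Operator limits; separate bias and noise bounds |
| Whitehouse et al. (2023) | $\mathbb R^N$ | Truncation and $N\to\infty$; separate bias and noise bounds |
| Flynn & Reeb (2025) | $\mathbb R^t$ | Mixtures consistent across $t$; conversion of a residual bound into an ellipsoid; cancellation of matrix quadratic forms |
| Kirschner et al. (2025) | $\mathbb R^d$ | Prior–posterior density ratio; extensions to sub-Gaussian noise and to kernels |
| This paper | $\mathbb R$ | Cauchy–Schwarz |

The closest works are Flynn et al. (2023), Flynn & Reeb (2025) and Kirschner et al. (2025). The radius $\beta_t$ in Theorem 2 is theirs, and our supermartingale is their Gaussian mixture written one round at a time. We claim no new concentration inequality. Our simplification is that the multivariate mixture never has to be constructed or evaluated.

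**Online Least Squares.** Tracking the weighted estimation error round by round goes back to Lai & Wei (1982) and, for bandits, Dani et al. (2008). Our Cauchy–Schwarz step is one direction of a known identity for ridge regression (Zhdanov & Kalnishkan, 2013). Pairing a deterministic online inequality with a scalar martingale is the idea behind online-to-confidence-set conversions (Abbasi-Yadkori et al., 2012; see also Chen et al., 2026). Here no constant may be lost in the conversion, because the algorithm fixes its radius.

**Kernelized Bandits.** The passage from confidence sets to regret follows Abbasi-Yadkori et al. (2011). Additive kernels for contextual bandits appear in Krause & Ong (2011) and in Remark 1 of the source. The comparison between log-determinant and effective dimension appears in Jézéquel et al. (2019) and Zenati et al. (2022). We reprove what we use from these works. Our references to the source concern its main text, since its appendices were not available to us.

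## 3 PARTIALLY LINEAR CONTEXTUAL BANDITS

### 3.1 Notations and definitions

Put $[n]=\{1,\dots,n\}$ and $\|v\|_A^2=\langle v,Av\rangle$, and let $uu^*$ be the operator $v\mapsto\langle u,v\rangle u$. The continuous kernel $k$ on $\mathbb R^q$ has RKHS $\mathcal H_k$ and feature map $\phi(z)=k(z,\cdot)$. Ville's inequality (Ville, 1939) states that a nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\exists t:Z_t\ge1/\delta)\le\delta$.

### 3.2 Problem Setting

In round $t$, each action $a$ in a possibly infinite set $\mathcal A$ carries features $(x_{t,a},z_{t,a})\in\mathbb R^p\times\mathbb R^q$. Its mean reward is
$$\mu_t(a)=\langle x_{t,a},\theta_*\rangle+f_*(z_{t,a}).$$
The agent sees the features, picks $a_t$, and receives $r_t=\mu_t(a_t)+\varepsilon_t$. We omit the action from the notation when it is $a_t$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\sup_a\mu_t(a)-\mu_t(a_t)\Big).$$
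The source's definition has an outer expectation. Its upper bound is random and holds with high probability, so that bound concerns the sum above.

Let $\mathcal F_{t-1}$ be generated by $(x_i,z_i,r_i)_{i<t}$ and $(x_t,z_t)$.

**Assumption 1 (Boundedness).** We have $\|\theta_*\|\le R_\theta$ and $\|f_*\|_{\mathcal H_k}\le R_f$. All features satisfy $\|x_{t,a}\|\le L_x$ and $\|\phi(z_{t,a})\|_{\mathcal H_k}\le L_z$.

**Assumption 2 (Sub-Gaussian noise).** For some $R>0$, we have $\mathbb E[e^{\alpha\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\alpha^2R^2/2}$ for all $t$ and all real $\alpha$.

The source also conditions on the features of the unchosen actions. Its assumption implies ours by the tower property.

## 4 MAIN RESULTS

### 4.1 The PartLinUCB algorithm

**Reward estimation**

Fix $\lambda,\gamma>0$. In the Hilbert space $\mathbb R^p\oplus\mathcal H_k$, write
$$w=(\sqrt\lambda\,\theta,\ \sqrt\gamma\,f),\qquad u_{t,a}=\big(x_{t,a}/\sqrt\lambda,\ \phi(z_{t,a})/\sqrt\gamma\big),$$
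so that $\mu_t(a)=\langle u_{t,a},w_*\rangle$. The double-penalized criterion of the source becomes
$$J_t(w)=\|w\|^2+\sum_{i\le t}(r_i-\langle u_i,w\rangle)^2 .$$
The estimate $\widehat w_t=(\sqrt\lambda\,\widehat\theta_t,\sqrt\gamma\,\widehat f_t)$ is the minimizer of $J_{t-1}$. We need no formula for it. The quadratic part of $J_t$ is given by $A_t=I+\sum_{i\le t}u_iu_i^*\succeq I$, so
$$J_t(w)=\min J_t+\|w-\widehat w_{t+1}\|_{A_t}^2. \tag{1}$$
Define the widths and their accumulated size by
$$s_t(a)=\|u_{t,a}\|_{A_{t-1}^{-1}},\qquad \Gamma_t=\sum_{i\le t}\log(1+s_i^2).$$

The source works with the two blocks separately. Let $X_t$ have rows $x_1^\top,\dots,x_t^\top$, let $\Psi_tf=(f(z_i))_{i\le t}$, and let $K_t=\Psi_t\Psi_t^*$. Set
$$
\begin{aligned}
V_t&=\lambda I+\gamma X_t^\top(K_t+\gamma I)^{-1}X_t, & M_t&=\tfrac\gamma\lambda X_tX_t^\top+K_t+\gamma I,\\
W_t&=\gamma I+\lambda\Psi_t^*(X_tX_t^\top+\lambda I)^{-1}\Psi_t, & D_t&=\gamma I+\Psi_t^*\Psi_t,
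\end{aligned}
$$
and
$$\widetilde x_{t,a}=x_{t,a}-X_{t-1}^\top(K_{t-1}+\gamma I)^{-1}\Psi_{t-1}\phi(z_{t,a}).$$
With $d_{\rm eff}=\operatorname{Tr}\big(K_T(K_T+\gamma I)^{-1}\big)$, put
$$G_T=p\log\Big(1+\frac{TL_x^2}{\lambda p}\Big)+d_{\rm eff}\log\Big(e+\frac{eTL_z^2}{\gamma}\Big).$$
If a block is absent, its terms are zero. The following deterministic lemma translates between the two notations.

**Lemma 1 (Block formulas).** *For all rounds and actions:*

1. $\Gamma_T=\log\det(M_T/\gamma)\le G_T$.
2. $s_t(a)^2=\|\widetilde x_{t,a}\|_{V_{t-1}^{-1}}^2+\|\phi(z_{t,a})\|_{D_{t-1}^{-1}}^2$.
3. $\|\theta\|_{V_t}=\min_f\|w\|_{A_t}$ *and* $\|f\|_{W_t}=\min_\theta\|w\|_{A_t}$.

*Proof.* See Appendix A. □

**Uncertainty modeling**

For $\delta\in(0,1)$, the algorithm uses the radius
$$E_t^\delta=\sqrt\lambda R_\theta+\sqrt\gamma R_f+R\sqrt{\log\det(M_{t-1}/\gamma)+2\log(1/\delta)}.$$
By Lemma 1(1), the log-determinant is $\Gamma_{t-1}$, so the radius is nondecreasing in $t$.

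**Theorem 2 (Confidence sets).** *Under Assumptions 1 and 2, there is an event of probability at least $1-\delta$ on which, for all $t\ge1$,*
$$\|w_*-\widehat w_t\|_{A_{t-1}}\le\beta_t:=\sqrt{\|w_*\|^2+R^2\big(\Gamma_{t-1}+2\log(1/\delta)\big)}\le E_t^\delta. \tag{2}$$
*On this event, $\|\theta_*-\widehat\theta_t\|_{V_{t-1}}$ and $\|f_*-\widehat f_t\|_{W_{t-1}}$ are also at most $E_t^\delta$.*

*Proof.* See Appendix B. □

**Discussion of Theorem 2.** By (1), the squared error is $J_t(w_*)-\min J_t$. In round $t$ the first term rises by $\varepsilon_t^2$. The second rises by at least the squared prediction residual divided by $1+s_t^2$. The difference involves the Hilbert space only through two numbers known before the noise is drawn, namely the width and the error of the predicted mean. This is why a one-dimensional integral suffices. The regularization bias needs no separate treatment, since it is the initial value $J_0(w_*)=\|w_*\|^2$.

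**Action selection**

The algorithm picks
$$a_t\in\arg\max_a\big\{\langle x_{t,a},\widehat\theta_t\rangle+\widehat f_t(z_{t,a})+b_t^\delta(a)\big\},$$
where
$$b_t^\delta(a)=E_t^\delta\Big(\|\widetilde x_{t,a}\|_{V_{t-1}^{-1}}+\|\phi(z_{t,a})\|_{D_{t-1}^{-1}}\Big). \tag{3}$$
As in the source, this presupposes a measurable choice of maximizer.

**Remark 1 (The correction).** Equation (8) of the source has $W_{t-1}$ where (3) has $D_{t-1}$. The source explains that its widths telescope exactly into $\log\det(M_t/\gamma)$. By Lemma 1, the widths in (3) do so, and they also account for the factor $\sqrt2$ in its theorem. We therefore take (3) to be the intended bonus. Proposition 1 shows that the printed version cannot be kept.

### 4.2 Regret Upper Bound

**Theorem 3 (Regret upper bound).** *Under Assumptions 1 and 2, run `PartLinUCB` with the bonus (3), any $\lambda,\gamma>0$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, all $T\ge1$ satisfy*
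$$\mathrm{Reg}_T\le2\max\{L_xR_\theta+L_zR_f,\ \sqrt2E_{T+1}^\delta\}\sqrt{\frac T{\log2}\Big(p\log\big(1+\tfrac{TL_x^2}{\lambda p}\big)+d_{\rm eff}\log\big(e+\tfrac{eTL_z^2}\gamma\big)\Big)}. \tag{4}$$
*Hence $\mathrm{Reg}_T=\widetilde O\big(\sqrt{T\max\{p,d_{\rm eff}\}(p+d_{\rm eff})}\big)$.*

*Proof.* See Appendix C. □

**Discussion of Theorem 3.** Inequality (4) is the bound of the source, constant for constant. The bonus lies between $E_t^\delta s_t(a)$ and $\sqrt2E_t^\delta s_t(a)$, and the proof uses nothing else about it. In particular, we never study how $V_t$ changes from round to round.

**Proposition 1 (The printed bonus can give linear regret).** *Replace $D_{t-1}$ by $W_{t-1}$ in (3). There is a two-action instance with the RBF kernel, satisfying Assumption 1, with the following property. For any noise satisfying Assumption 2, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\ge T/2-O(\log T),$$
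*while the right side of (4) is $O(\sqrt T\log T)$. Thus the theorem fails for the printed bonus whenever $\delta<1/2$.*

*Proof.* See Appendix D. □

**Discussion of Proposition 1.** The width $\|\phi(z)\|_{W_t^{-1}}$ measures uncertainty about $f_*(z)$ alone. When the two components are confounded, it stays large even after their sum is known accurately. A bad action can then be explored forever.

### 4.3 Regret Lower Bound

Here $p,q\ge1$ and the noise is independent $\mathcal N(0,R^2)$. The actions are all pairs $(L_x\chi/\sqrt p,\ z)$ with $\chi\in\{\pm1\}^p$ and $z\in[0,1]^q$. For a given policy, let $\mathcal R_T$ be the supremum of $\mathbb E\,\mathrm{Reg}_T$ over $\|\theta_*\|\le R_\theta$ and $\|f_*\|_{\mathcal H_k}\le R_f$.

**Theorem 4 (Regret lower bound).** *There are $c,C>0$, depending only on $q$, the kernel and $(R,R_\theta,R_f,L_x)$, such that every policy and every $T\ge Cp^2$ satisfy*

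1. $\mathcal R_T\ge c\big(p\sqrt T+\sqrt T(\log T)^{q/4}\big)$ *for the RBF kernel;*
2. $\mathcal R_T\ge c\big(p\sqrt T+T^{(\nu+q)/(2\nu+q)}\big)$ *for the Matérn kernel of smoothness $\nu>0$.*

*Proof.* See Appendix E. □

**Discussion of Theorem 4.** The larger of two lower bounds is at least half their sum. We may therefore set $f_*=0$ and $\theta_*=0$ in turn, and no joint family of instances is needed. The linear half is the usual hypercube argument (Lattimore & Szepesvári, 2020, Chapter 24). The kernel half follows Scarlett et al. (2017), with the source's idea of combining sinc functions and Parseval's identity.

## 5 CONCLUSION

Once one operator in the bonus is corrected, the regret guarantee for `PartLinUCB` follows from elementary linear algebra and a scalar supermartingale. The partially linear structure matters only in the deterministic Lemma 1. The probabilistic argument applies unchanged to ridge regression in any Hilbert space.

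## A PROOF OF LEMMA 1

**Part 1.** We use the identity $\det(I+BC)=\det(I+CB)$ three times. The span of $u_1,\dots,u_T$ is finite-dimensional and invariant under $A_0,\dots,A_T$. On this span, $\det A_t=(1+s_t^2)\det A_{t-1}$. Hence
$$e^{\Gamma_T}=\det A_T=\det\big(I+(\langle u_i,u_j\rangle)_{i,j\le T}\big)=\det(M_T/\gamma)=\det(V_T/\lambda)\det(I+K_T/\gamma).$$
The last equality comes from factoring $I+K_T/\gamma$ out of $M_T/\gamma$.

Since $V_T\preceq\lambda I+X_T^\top X_T$, the matrix $V_T/\lambda$ has trace at most $p+TL_x^2/\lambda$. The AM–GM inequality then bounds its log-determinant by the first term of $G_T$.

Each eigenvalue $\kappa$ of $K_T/\gamma$ lies in $[0,TL_z^2/\gamma]$. From $\log(1+\kappa)\le\kappa$ we get
$$\log(1+\kappa)\le\frac\kappa{1+\kappa}\big(1+\log(1+\kappa)\big)\le\frac\kappa{1+\kappa}\log\Big(e+\frac{eTL_z^2}\gamma\Big).$$
Summing over the eigenvalues gives the second term of $G_T$.

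**Parts 2 and 3.** Drop the indices and put $h=f+D^{-1}\Psi^*X\theta$. From $D\Psi^*=\Psi^*(K+\gamma I)$ we obtain
$$D^{-1}\Psi^*=\Psi^*(K+\gamma I)^{-1},\qquad I-\Psi D^{-1}\Psi^*=\gamma(K+\gamma I)^{-1}.$$
Completing the square in $f$ therefore gives
$$\|w\|_A^2=\lambda\|\theta\|^2+\gamma\|f\|_{\mathcal H_k}^2+\|X\theta+\Psi f\|^2=\|\theta\|_V^2+\|h\|_D^2 .$$
In the same coordinates, $\langle u,w\rangle=\langle\widetilde x,\theta\rangle+\langle\phi(z),h\rangle$. Since $\|u\|_{A^{-1}}$ is the maximum of $\langle u,w\rangle$ over $\|w\|_A\le1$, Part 2 follows.

Taking $h=0$ gives the first formula of Part 3. Exchanging the two blocks gives the second. □

## B PROOF OF THEOREM 2

Let $Q_t=J_t(w_*)-\min J_t$. By (1),
$$Q_t=\|w_*-\widehat w_{t+1}\|_{A_t}^2,\qquad Q_0=\|w_*\|^2 .$$
Let $m_t=\langle u_t,\widehat w_t-w_*\rangle$. Both $m_t$ and $s_t$ are $\mathcal F_{t-1}$-measurable.

**Step 1: Cauchy–Schwarz.** For every $w$,
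$$|\varepsilon_t-m_t|=|r_t-\langle u_t,\widehat w_t\rangle|\le s_t\|w-\widehat w_t\|_{A_{t-1}}+|r_t-\langle u_t,w\rangle| .$$
Cauchy–Schwarz in $\mathbb R^2$ and (1) now give
$$\frac{(\varepsilon_t-m_t)^2}{1+s_t^2}\le\|w-\widehat w_t\|_{A_{t-1}}^2+(r_t-\langle u_t,w\rangle)^2=J_t(w)-\min J_{t-1}.$$
Minimize over $w$ and use $J_t(w_*)-J_{t-1}(w_*)=\varepsilon_t^2$. This yields
$$Q_t-Q_{t-1}\le\xi_t:=\varepsilon_t^2-\frac{(\varepsilon_t-m_t)^2}{1+s_t^2}. \tag{5}$$

**Step 2: one Gaussian integral.** Let $g=m_t+Rs_t\zeta$, where $\zeta$ is a standard normal variable independent of everything else. Variances add under convolution, so the average over $\zeta$ of the $\mathcal N(g,R^2)$ density is the $\mathcal N(m_t,R^2(1+s_t^2))$ density. Evaluate both at $\varepsilon_t$ and divide by the $\mathcal N(0,R^2)$ density there:
$$\frac{\exp(\xi_t/2R^2)}{\sqrt{1+s_t^2}}=\mathbb E_\zeta\exp\Big(\frac{g\varepsilon_t}{R^2}-\frac{g^2}{2R^2}\Big).$$
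For fixed $\zeta$, the number $\alpha=g/R^2$ is $\mathcal F_{t-1}$-measurable. By Assumption 2 and Tonelli's theorem, the right side has conditional mean at most one given $\mathcal F_{t-1}$. Thus
$$Z_t=\exp\Big(\frac1{2R^2}\sum_{i\le t}\xi_i-\frac{\Gamma_t}2\Big)$$
is a nonnegative supermartingale with $Z_0=1$.

By Ville's inequality, with probability at least $1-\delta$ we have $Z_t<1/\delta$ for all $t$. On this event, summing (5) gives
$$Q_t\le\|w_*\|^2+R^2\big(\Gamma_t+2\log(1/\delta)\big)=\beta_{t+1}^2\qquad\text{for all }t\ge0 .$$
Finally, $\beta_t\le E_t^\delta$ because $\|w_*\|\le\sqrt\lambda R_\theta+\sqrt\gamma R_f$. The two componentwise bounds follow from Lemma 1(3). □

## C PROOF OF THEOREM 3

Work on the event of Theorem 2. There,
$$|\langle u_{t,a},\widehat w_t\rangle-\mu_t(a)|\le\beta_ts_t(a)\le E_t^\delta s_t(a)\qquad\text{for all }t,a. \tag{6}$$
Lemma 1(2) gives $E_t^\delta s_t(a)\le b_t^\delta(a)\le\sqrt2E_t^\delta s_t(a)$. By the choice of $a_t$, every action $a$ satisfies
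$$\mu_t(a)\le\langle u_{t,a},\widehat w_t\rangle+b_t^\delta(a)\le\langle u_t,\widehat w_t\rangle+b_t^\delta(a_t)\le\mu_t(a_t)+2\sqrt2E_t^\delta s_t .$$
Also $|\mu_t(a)|\le B:=L_xR_\theta+L_zR_f$. The regret of a round $t\le T$ is therefore at most
$$2\max\{B,\sqrt2E_{T+1}^\delta\}\min\{1,s_t\}.$$
Concavity of the logarithm gives $\min\{1,s^2\}\le\log(1+s^2)/\log2$. By Cauchy–Schwarz and Lemma 1(1),
$$\sum_{t\le T}\min\{1,s_t\}\le\sqrt{\frac{T\,\Gamma_T}{\log2}}\le\sqrt{\frac{T\,G_T}{\log2}} .$$
This proves (4). The stated rate follows from
$$E_{T+1}^\delta\le\sqrt\lambda R_\theta+\sqrt\gamma R_f+R\sqrt{G_T+2\log(1/\delta)},$$
together with $G_T=\widetilde O(p+d_{\rm eff})$ and $p+d_{\rm eff}\le2\max\{p,d_{\rm eff}\}$. □

## D PROOF OF PROPOSITION 1

Take $p=q=1$, $k(z,z')=e^{-(z-z')^2/2}$, and $\lambda=\gamma=R_\theta=R_f=L_x=L_z=1$. In every round, action $a\in\{0,1\}$ has features $(x,z)=(a,a)$. Let $\theta_*=-1/2$ and $f_*=0$, so each play of action 1 costs $1/2$.

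Write the printed bonus as $E_t^\delta\omega_t(a)$. Since $W_t\preceq D_t$, Lemma 1(2) gives $\omega_t(a)\ge s_t(a)$. The proof of Theorem 2 does not use the selection rule, so (6) still holds with probability at least $1-\delta$. We work on that event. Note that $\beta_t\le E_t^\delta-3/2$, because $\|w_*\|=1/2$.

**The score of action 1 stays large.** The function
$$h=\frac{\phi(1)-e^{-1/2}\phi(0)}{1-e^{-1}}$$
has $h(0)=0$, $h(1)=1$ and $\|h\|_{\mathcal H_k}^2=(1-e^{-1})^{-1}<3$. The vector $(-1,h)$ is orthogonal to the feature vectors of both actions. Lemma 1(3) thus gives $\|h\|_{W_{t-1}}^2\le1+\|h\|_{\mathcal H_k}^2<4$, and so
$$\omega_t(1)\ge\|\phi(1)\|_{W_{t-1}^{-1}}\ge\frac{h(1)}{\|h\|_{W_{t-1}}}\ge\frac12 .$$
By (6), the optimistic score of action 1 is at least $-\tfrac12+(E_t^\delta-\beta_t)\omega_t(1)\ge\tfrac14$.

**The score of action 0 decays.** For all $\theta$ and $f$,
$$|f(0)|=|\langle u_{t,0},w\rangle|\le s_t(0)\|w\|_{A_{t-1}}.$$
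Minimizing over $\theta$ shows that $\|\phi(0)\|_{W_{t-1}^{-1}}\le s_t(0)$. With Lemma 1(2), this gives $\omega_t(0)\le2s_t(0)$. The score of action 0 is therefore at most $3E_t^\delta s_t(0)$.

After $n$ plays of action 0, we have $A_{t-1}\succeq n\,u_{t,0}u_{t,0}^*$. Testing this at $A_{t-1}^{-1}u_{t,0}$ gives $n\,s_t(0)^2\le1$.

**Conclusion.** Comparing the two scores, action 0 can be chosen only while $n\le144(E_t^\delta)^2$. Hence
$$\mathrm{Reg}_T\ge\tfrac12\big(T-1-144(E_T^\delta)^2\big).$$
Since $d_{\rm eff}\le\operatorname{rank}K_T\le2$, both $G_T$ and $(E_{T+1}^\delta)^2$ are $O(\log T)$, with constants depending only on $R$ and $\delta$. Both estimates in the proposition follow. For large $T$, inequality (4) then holds with probability at most $\delta$, which is less than $1-\delta$ when $\delta<1/2$. □

## E PROOF OF THEOREM 4

Fix a policy, and let $P,P'$ be the laws of the history under mean rewards $\mu,\mu'$. The chain rule for relative entropy gives $\mathrm{KL}(P\|P')=\mathbb E_P\sum_{t\le T}(\mu(a_t)-\mu'(a_t))^2/2R^2$. By Pinsker's inequality,
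$$\mathrm{TV}(P,P')\le\frac1{2R}\Big(\mathbb E_P\sum_{t\le T}(\mu(a_t)-\mu'(a_t))^2\Big)^{1/2}. \tag{7}$$

**Linear term.** Let $f_*=0$ and $\Delta=R/(2\sqrt T)$. For $\sigma\in\{\pm1\}^p$, take $\theta_*=\Delta\sqrt p\,\sigma/L_x$. Its norm is at most $R_\theta$ once $C\ge R^2/(2L_xR_\theta)^2$. The mean reward is $\Delta\langle\chi,\sigma\rangle$, so each event $\chi_{t,i}\ne\sigma_i$ costs $2\Delta$.

By (7), two instances differing only in $\sigma_i$ are within total variation $1/2$. Their probabilities of a mistake at $(t,i)$ thus sum to at least $1/2$. Averaging over $\sigma$ gives
$$\mathcal R_T\ge2\Delta\cdot pT/4=Rp\sqrt T/4 .$$

**Kernel term.** Let $\theta_*=0$, and write $k(z,z')=\int e^{2\pi\mathrm i\langle v,z-z'\rangle}S(v)\,dv$. For positive constants $c_1,c_2$,
$$S(v)=c_1e^{-c_2\|v\|^2}\ \text{ (RBF)},\qquad S(v)=c_1(1+c_2\|v\|^2)^{-\nu-q/2}\ \text{ (Matérn)}.$$
A continuous $f\in L^2$ with Fourier transform $F$ belongs to $\mathcal H_k$ whenever $\int|F|^2/S$ is finite, and this integral is $\|f\|_{\mathcal H_k}^2$ (Wendland, 2005, Theorem 10.12).

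Let $N$ be the largest integer such that $S\ge R^2/(16R_f^2T)$ on $[-N/2,N/2]^q$. For large $C$ we have $N\ge4$. Moreover, $N$ is of order $\sqrt{\log T}$ for the RBF kernel and $T^{1/(2\nu+q)}$ for the Matérn kernel. Put $n=N^q$ and $\eta=(R/4)\sqrt{n/T}$. For $j\in[N]^q$, define
$$f_j(z)=\eta\prod_{l=1}^q\operatorname{sinc}(Nz_l-j_l),\qquad\operatorname{sinc}y=\frac{\sin\pi y}{\pi y}.$$
The Fourier transform of $f_j$ has modulus $\eta/n$ on $[-N/2,N/2]^q$ and vanishes elsewhere. Hence $\|f_j\|_{\mathcal H_k}\le R_f$. Also $f_j(j/N)=\eta$. Parseval's identity gives $\sum_{i\in\mathbb Z}\operatorname{sinc}^2(y-i)=1$, so $\sum_jf_j(z)^2\le\eta^2$ for every $z$.

Let $P_j$ be the law under $f_j$, and let $P_0$ be the law under zero mean reward. Since $|f_j|\le\eta$,
$$\mathbb E_j\,\mathrm{Reg}_T\ge\eta T-\mathbb E_0\sum_{t\le T}f_j(z_t)-2\eta T\,\mathrm{TV}(P_0,P_j).$$
Now average over $j$. By Cauchy–Schwarz, the average of $f_j(z)$ is at most $\eta/\sqrt n\le\eta/2$. By (7) and Cauchy–Schwarz, the average total variation is at most $\eta\sqrt{T/n}/(2R)=1/8$. Therefore
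$$\mathcal R_T\ge\eta T/4=R\sqrt{N^qT}/16 .$$
Substituting the order of $N$ and averaging this bound with the linear one proves the theorem. □
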